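# Lossless Convexification of Nonlinear Dynamics for a Class of Soft Landing Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study fixed-time minimum-fuel soft landing with nonlinear gravity, drag, mass depletion and a positive minimum thrust. We give a relaxation that makes the dynamics convex as well as the thrust constraint. It uses second moments of the trajectory and needs neither integer variables nor a reference trajectory. We prove that it recovers the unique global optimum whenever some extremal has a primer vector whose magnitude grows away from a single minimum at a rate exceeding an explicit measure of the nonlinearity. For constant mass the relaxation is one convex program. For variable mass it is a convex feasibility problem with a bisection on fuel. For short drag-free flights in Newtonian gravity, with inactive state constraints and thrust not always at its minimum, we verify the hypothesis from the problem data in two cases. These are nearly rest-to-rest descents to a small body, and descents to a spherical planet with the velocity to be gained less than $\arctan\sqrt2$ from the vertical. In the second case every extremal is globally optimal, and we show that this fails for any larger angle.**

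## I. Introduction

This paper concerns the soft landing problem, in which a rocket must reach a given position and velocity with as little fuel as possible. The problem is nonconvex for two reasons. The engine cannot throttle below a positive level, and gravity, drag and mass depletion make the dynamics nonlinear. Nonlinear gravity matters most near small bodies, where it can change severalfold during the descent.

Açıkmeşe and Ploen [2] removed the first difficulty, in constant gravity, by a relaxation whose optimum solves the original problem. This lossless convexification was extended to linear systems in [1], and to nonlinear systems by Blackmore, Açıkmeşe and Carson [6]. The relaxed problem of [6] still has nonlinear dynamics. To find a global optimum, its authors approximate gravity by a piecewise linear function and solve a mixed integer program with binary variables at every time step. Later work has mostly used successive linearization [15], [16], whose guarantees concern stationary points [7]. Moment relaxations of polynomial trajectory problems can certify global optimality after the fact, but their exactness at low order in [11], [20] is an empirical finding.

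We show that the dynamics can also be convexified without loss. The flight time is fixed throughout; in [2], [6] it is chosen by an outer scalar search. Our main result, Theorem 1, proves that a second-moment relaxation is exact under a growth condition on the primer vector and an explicit bound on the nonlinearity. It allows drag, exact mass depletion and active convex position constraints. Corollaries 2 and 3 verify these hypotheses from the data for two classes of short drag-free landings with inactive state constraints. Theorem 2 shows that the angle appearing in Corollary 3 cannot be increased. To our knowledge, Theorem 1 is the first exactness guarantee for a relaxation of fixed order of the landing problem in inverse-square or irregular gravity.

Several ingredients come from earlier work. The lifting is that of Shor [19], and its reading as a trajectory in a larger space appears in [10] for obstacle avoidance. Adding a quadratic to convexify a smooth function underlies the αBB method [3], and products of linear constraints are used as in [18]. Stability of semidefinite exactness under perturbation is studied in [8] for finite-dimensional quadratic programs. A test for global optimality by the size of the adjoint is given in [4] for elliptic problems with a strongly convex cost. Our cost is linear in the throttle, so we rely on growth estimates of bang-bang type, as in [9]. The primer vector is due to Lawden [13], and the max-min-max thrust structure in constant gravity is treated in [14].

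Section II contains the relaxation and the main theorem. Section III treats the two classes of landings, and Section IV the sharpness of the angle. Section V compares other approaches, and the Appendix gives a finite-dimensional version.

## II. Lossless Convexification

We write $|\cdot|$ for the Euclidean norm, $z_+=\max(z,0)$, and $x=(r,v)\in\mathbb R^{2n}$ for position and velocity. Constraints on controls hold almost everywhere.

Fix a flight time $T$, thrust bounds $0<\rho_1<\rho_2$, a depletion rate $\beta\ge0$ and masses $0<m_d\le m_0$. A *profile* is a measurable thrust magnitude $\Gamma:[0,T]\to[\rho_1,\rho_2]$ whose mass $m(t)=m_0-\beta\int_0^t\Gamma$ satisfies $m(T)\ge m_d$. It is *max-min-max* if it equals $\rho_1$ on an interval, possibly a single point, and $\rho_2$ elsewhere. Put
$$\sigma_\Gamma=\Gamma/m,\qquad J(\Gamma)=\int_0^T\sigma_\Gamma\,dt .$$
Then $m(t)=m_0\exp(-\beta\int_0^t\sigma_\Gamma)$, and $J$ is a strictly increasing function of $\int_0^T\Gamma$.

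*Problem 1 (With nonlinear dynamics):* Minimize $J(\Gamma)$ over profiles $\Gamma$ and thrust accelerations $u$, subject to
$$\dot r=v,\qquad \dot v=f(t,x)+u,\qquad |u|=\sigma_\Gamma,$$
$$x(0)=x_0,\qquad x(T)=x_f,\qquad x(t)\in\mathcal X .$$

Replacing $|u|=\sigma_\Gamma$ by $|u|\le\sigma_\Gamma$ gives the relaxation of [6], which we call Problem 1′.

The set $\mathcal X=\mathcal R\times\mathcal V$ is closed and convex, and $f$ is continuously differentiable near $[0,T]\times\mathcal X$. Choose a quadratic form
$$W(x)=w_r|r|^2+w_v|v|^2,\qquad w_r,w_v\ge0,\qquad w_rT^2/\pi^2+w_v=1 .$$
We assume known constants $F,L,\Lambda$ such that, for all $t$ and all $x,y\in\mathcal X$,
$$\begin{gathered}|f(t,x)|\le F,\qquad |f(t,x)-f(t,y)|^2\le L^2W(x-y),\\ |f(t,x)-f(t,y)-f_x(t,y)(x-y)|\le\Lambda W(x-y).\end{gathered}\tag{1}$$
Such constants exist for smooth gravity and quadratic drag if $\mathcal X$ is compact and $w_r,w_v>0$. Define
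$$a=\frac{\rho_2}{m_d},\quad \theta=\frac{m_d}{m_0},\quad D=\rho_2-\rho_1,\quad C=3a+\frac{16D}{3\theta^4m_d},\quad \eta=T\sqrt{\frac{L^2+4F\Lambda}{2}} .$$

To relax Problem 1, we let each scalar variable take values in a separable real Hilbert space $\mathcal H$ with a fixed unit vector $\mathbf 1$. Real numbers are identified with multiples of $\mathbf 1$. For $y,z\in\mathcal H$ put
$$\bar z=\mathsf Ez=\langle z,\mathbf 1\rangle,\qquad \mathsf E[yz]=\langle y,z\rangle,$$
and extend $\mathsf E$ linearly to quadratic expressions. Write $\|h\|^2=\int_0^T\mathsf E|h|^2dt$. The variance
$$V(t)=\mathsf EW(x(t))-W(\bar x(t))\ge0$$
will act as the slack variable for the dynamics.

*Problem 2 (With relaxed dynamics):* Minimize $b$. The other variables are bounded measurable functions $u,\phi:[0,T]\to\mathcal H^n$ and $\sigma:[0,T]\to\mathcal H$, and a probability measure $P$ on the max-min-max profiles with $J(\Gamma)\le b$. The constraints are
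$$\dot r=v,\quad \dot v=\phi+u,\quad x(0)=x_0,\quad x(T)=x_f,\quad \bar x(t)\in\mathcal X,\tag{2}$$
$$|\bar\phi-f(t,\bar x)|\le\Lambda V,\tag{3}$$
$$\mathsf E|\phi|^2\le|f(t,\bar x)|^2+(L^2+2F\Lambda)V,\tag{4}$$
$$\mathsf E|u-\sigma e|^2\le2a(\bar\sigma-e\cdot\bar u)\quad\text{for all unit }e\in\mathbb R^n,\tag{5}$$
$$\bar\sigma(t)=\int\sigma_\Gamma(t)\,dP,\qquad \mathsf E[\sigma(t)\sigma(t')]=\int\sigma_\Gamma(t)\sigma_\Gamma(t')\,dP.\tag{6}$$

Every feasible trajectory of Problem 1′ satisfies (2)–(6) with $\phi=f(t,x)$, $\sigma=\sigma_\Gamma$ and $P$ concentrated at its profile. For (5), note that $|u|\le\sigma$ gives $|u-\sigma e|^2\le2\sigma(\sigma-e\cdot u)$, and that $\sigma\le a$.

For fixed $b$, the constraints are **convex** in $P$ and the Gram kernel of $(\mathbf 1,u,\phi,\sigma)$. Gram kernels form a convex set, as one sees by taking direct sums, and all means and second moments are linear in the kernel. The terminal condition is the linear equation $\mathsf E|x(T)-x_f|^2=0$. Constraint (5) is the second-order cone constraint
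$$2|a\bar u-\mathsf E[\sigma u]|\le2a\bar\sigma-\mathsf E\sigma^2-\mathsf E|u|^2 .$$
By (1), the functions $\Lambda W-e\cdot f$, for unit $e$, and $(L^2+2F\Lambda)W-|f|^2$ lie above their tangent planes on $\mathcal X$. Hence (3) and (4) are convex. Feasibility is monotone in $b$, so $b$ is found by bisection.

We next state the optimality conditions. An *extremal* is a feasible trajectory $(x^*,u^*,\Gamma^*)$ of Problem 1′, with mass $m^*$ and $\sigma^*=\Gamma^*/m^*$, that admits multipliers satisfying
$$d\lambda=-f_r^{\top}p\,dt+d\nu,\qquad \dot p=-\lambda-f_v^{\top}p,\qquad \dot S=\dot q/m^*,\qquad q=|p|\not\equiv0,\tag{7}$$
$$p\cdot u^*=q\sigma^*,\qquad \Gamma^*=\rho_2\text{ where }S>0,\qquad \Gamma^*=\rho_1\text{ where }S<0 .$$
The primer vector $p$ and the switching function $S$ are Lipschitz, and $\lambda$ has bounded variation. The vector measure $\nu$ satisfies $\int(r-r^*)\cdot d\nu\le0$ for every continuous path $r$ in $\mathcal R$.

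These are the conditions of the maximum principle for the cost $\int\Gamma$. There $S=q/m^*-\beta\lambda_m-\lambda_0$, with cost multiplier $\lambda_0$ and mass costate $\dot\lambda_m=q\Gamma^*/m^{*2}$, which gives the equation for $S$. We scale the multipliers so that $\max q=1$, and put $J^*=J(\Gamma^*)$.

*Condition 1:* There are $t_0\in[0,T]$ and $\kappa>0$ such that
$$(t-t_0)\,p(t)\cdot\dot p(t)\ge\kappa(t-t_0)^2\quad\text{a.e. on }[0,T].$$

Assume Condition 1 for the rest of this section. Put $s=|t-t_0|$, $I_-=[0,t_0]$ and $I_+=[t_0,T]$. Since $q\le1$,
$$q\ge\sqrt\kappa\,s,\qquad \sqrt\kappa\,|I_\pm|\le1,\qquad \pm\dot S\ge\kappa s/m_0\ \text{ on }I_\pm .\tag{8}$$
Thus $e^*=p/q$ is defined for $t\ne t_0$, and $u^*=\sigma^*e^*$ is feasible for Problem 1.

If $S(t_0)>0$, then $\Gamma^*\equiv\rho_2$ and we may subtract $S(t_0)$ from $S$. So we may assume that $\{S\le0\}$ is an interval $[t_-,t_+]$ containing $t_0$. The profile $\Gamma^*$ is max-min-max, with minimum arc $[t_-,t_+]$. Each of $t_\pm$ is a zero of $S$ or the corresponding endpoint of $[0,T]$. With $s_\pm=|t_\pm-t_0|$, (8) gives
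$$|S(t)|\ge|S(t)-S(t_\pm)|\ge\frac{\kappa}{2m_0}|s^2-s_\pm^2|\quad\text{on }I_\pm .\tag{9}$$

The primer may vanish at $t_0$, so we integrate toward $t_0$ from both ends. Define $(\mathcal Ih)(t)=\int_0^th$ for $t<t_0$, and $(\mathcal Ih)(t)=-\int_t^Th$ for $t>t_0$. With $s'=|t'-t_0|$, Fubini's theorem gives
$$\|\mathcal Ih\|^2=\sum_\pm\iint_{I_\pm^2}\min(s,s')\,\mathsf E[h(t)\cdot h(t')]\,dt\,dt' .\tag{10}$$

*Lemma 1:* For bounded measurable $h$ with values in $\mathcal H^n$:

(a) $\|\mathcal Ih\|^2\le\frac12T^2\|h\|^2$;

(b) $\kappa\|\mathcal Ih\|^2\le\int q\,\mathsf E|h|^2dt$.

(c) If $k$ is a symmetric kernel and $d$ a real function with $0\le k(t,t')\le D\,d(t)$, then
$$\kappa\sum_\pm\iint_{I_\pm^2}\min(s,s')\,k\,dt\,dt'\le\frac{16Dm_0}{3}\int|S|\,d\;dt .$$

*Proof:* Use $\min(s,s')\le\sqrt{ss'}$. Each term of (10) is then at most $\big(\int_{I_\pm}\sqrt{s\,\mathsf E|h|^2}\,dt\big)^2$. Parts (a) and (b) follow from the Cauchy–Schwarz inequality, since $\int_{I_\pm}s\,dt\le T^2/2$ and, by (8), $\int_{I_\pm}s/q\,dt\le1/\kappa$.

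For (c), work on one of $I_\pm$ and put $z=\frac23s^{3/2}$, $z_\pm=\frac23s_\pm^{3/2}$. By symmetry, we may restrict to $|z'-z_\pm|\le|z-z_\pm|$ and double the result. Hence
$$\iint\sqrt{ss'}\,k\,ds\,ds'=\iint k\,dz\,dz'\le4D\int|z-z_\pm|\,d\;dz\le\frac{8D}3\int|s^2-s_\pm^2|\,d\;ds .$$
The last step uses $\sqrt s\,|s^{3/2}-s_\pm^{3/2}|\le|s^2-s_\pm^2|$. Now apply (9). ∎

The next lemma bounds the effect of changing the profile, with no approximation of the mass dynamics.

*Lemma 2:* For every profile $\Gamma$,
$$\kappa\|\mathcal I((\sigma_\Gamma-\sigma^*)e^*)\|^2\le(C-2a)\Big[\int q(\sigma^*-\sigma_\Gamma)\,dt+2(J(\Gamma)-J^*)_+\Big].$$

*Proof:* Write $\sigma=\sigma_\Gamma$ and $B=\int q(\sigma^*-\sigma)\,dt$. Suppose first that $J(\Gamma)=J^*$. Put
$$y(t)=\int_0^t(\Gamma^*-\Gamma),\qquad w(t)=\int_0^t(\sigma^*-\sigma),\qquad \psi=m^*w .$$
All three vanish at $0$ and $T$, so $B=-\int\dot qw=-\int\dot S\psi$. We have $m=m^*+\beta y$ and $\beta w=\ln(m/m^*)$. The inequalities $1-1/z\le\ln z\le z-1$ give
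$$\frac{m^*}{m}y\le\psi\le y,\qquad \dot\psi=\frac{m^*}{m}\dot y+\Gamma^*\Big(\ln\frac{m^*}{m}+1-\frac{m^*}{m}\Big)\le\frac{m^*}{m}\dot y .$$
These also hold when $\beta=0$, since then $\psi=y$. Note that $m^*/m\ge\theta$, and that $Sy$ and $S\psi$ vanish at $0,t_-,t_+,T$.

On $[0,t_-]$ we have $\dot y\ge0$, $y\ge0$ and $\dot S\le0$. On $[t_+,T]$ we have $\dot y\ge0$, $y\le0$ and $\dot S\ge0$. On each of these intervals,
$$-\int\dot S\psi\ge-\theta\int\dot Sy=\theta\int|S||\dot y| .$$
On $[t_-,t_+]$ we have $S\le0$ and $\dot y\le0$, so $-\int\dot S\psi=\int S\dot\psi\ge\theta\int|S||\dot y|$. Therefore
$$B\ge\theta\int_0^T|S||\dot y|\,dt.\tag{11}$$

Let $Y=|\mathcal I(|\dot y|)|$. Then $|y|\le Y$, and $Y$ increases toward $t_0$ on each side. Since $\sigma^*-\sigma=(\dot y+\beta\sigma^*y)/m$ and $1+\beta J^*\le e^{\beta J^*}\le1/\theta$,
$$|\mathcal I((\sigma-\sigma^*)e^*)|\le\frac{(1+\beta J^*)Y}{m_d}\le\frac{Y}{\theta m_d}.$$
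Apply Lemma 1(c) with $d=|\dot y|$ and $k=d(t)d(t')$. With (10) and (11), this gives
$$\kappa\|\mathcal I((\sigma-\sigma^*)e^*)\|^2\le\frac{16D}{3\theta^4m_d}B=(C-3a)B.\tag{12}$$

For a general profile, take a convex combination $\hat\Gamma$ of $\Gamma$ with $\rho_1$ or $\rho_2$ such that $\int\hat\Gamma=\int\Gamma^*$. Then (12) holds for the corresponding $\hat\sigma$ and $\hat B$. Raising the thrust also lowers the mass, so $\sigma-\hat\sigma$ has constant sign. With $B'=\int q|\sigma-\hat\sigma|\,dt$, it follows that
$$\hat B+B'\le B+2(J(\Gamma)-J^*)_+ .$$
Since $|\sigma-\hat\sigma|\le a$, Lemma 1(b) gives $\kappa\|\mathcal I((\sigma-\hat\sigma)e^*)\|^2\le aB'$. The triangle and Cauchy–Schwarz inequalities now bound the left side of the claim by $(C-2a)(\hat B+B')$. ∎

We can now prove the main result.

***Theorem 1:*** Suppose that an extremal satisfies Condition 1, and that
$$\eta<1,\qquad C\Lambda<\kappa(1-\eta)^2.\tag{13}$$
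Then:

(i) the extremal is the unique optimal solution of Problem 1 and of Problem 1′;

(ii) Problem 2 has optimal value $J^*$, and each of its optimal solutions has $x=x^*$ and $u=u^*$;

(iii) every feasible point of Problem 2 satisfies
$$\|v-v^*\|^2\le\frac{2C\,(b-J^*)}{\kappa(1-\eta)^2-C\Lambda}.$$

*Proof:* Take any solution of (2)–(6), where $P$ is as in Problem 2 or is concentrated at one arbitrary profile with $J\le b$. Put
$$f^*=f(t,x^*),\qquad X=\|v-v^*\|,\qquad \varepsilon=(b-J^*)_+,$$
$$Z=\mathsf EW(x-x^*)=V+W(\bar x-x^*).$$
Since $r-r^*$ vanishes at both ends, Wirtinger's inequality gives $\int Z\,dt\le X^2$.

We first bound $X$ by the control error. From (1), (3) and (4),
$$\mathsf E|\phi-f^*|^2=\mathsf E|\phi|^2-2\bar\phi\cdot f^*+|f^*|^2\le|f(t,\bar x)-f^*|^2+(L^2+4F\Lambda)V\le(L^2+4F\Lambda)Z .$$
So $\|\mathcal I(\phi-f^*)\|\le\eta X$ by Lemma 1(a). Since $v-v^*$ vanishes at both ends, it equals $\mathcal I(u-u^*)+\mathcal I(\phi-f^*)$. Hence
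$$(1-\eta)X\le\|\mathcal I(u-u^*)\|.\tag{14}$$

Next put
$$A=\int q(\bar\sigma-e^*\cdot\bar u)\,dt,\qquad B=\int q(\sigma^*-\bar\sigma)\,dt,$$
so that $A+B=\int p\cdot(u^*-\bar u)\,dt$. By (1) and (3), the remainder $Q=\bar\phi-f^*-f_x(t,x^*)(\bar x-x^*)$ satisfies $|Q|\le\Lambda Z$. By (7),
$$d\big[\lambda\cdot(\bar r-r^*)+p\cdot(\bar v-v^*)\big]=(\bar r-r^*)\cdot d\nu+p\cdot(\bar u-u^*+Q)\,dt .$$
The bracket vanishes at both ends, and the $\nu$ term has nonpositive integral. Thus
$$A+B\le\int p\cdot Q\,dt\le\Lambda X^2.\tag{15}$$

Finally, split $u-u^*=(u-\sigma e^*)+(\sigma-\sigma^*)e^*$. By (5) and Lemma 1(b),
$$\kappa\|\mathcal I(u-\sigma e^*)\|^2\le2aA .$$
By (6) and (10), $\|\mathcal I((\sigma-\sigma^*)e^*)\|^2$ and $B$ are the $P$-averages of the same quantities for $\sigma_\Gamma$. So Lemma 2 gives
$$\kappa\|\mathcal I((\sigma-\sigma^*)e^*)\|^2\le(C-2a)(B+2\varepsilon).\tag{16}$$
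By the triangle and Cauchy–Schwarz inequalities, $\kappa\|\mathcal I(u-u^*)\|^2\le C(A+B+2\varepsilon)$. Combining this with (14) and (15) yields
$$\big[\kappa(1-\eta)^2-C\Lambda\big]X^2\le2C\varepsilon.\tag{17}$$

If $b\le J^*$, then $X=0$. It follows in turn that $x=x^*$, $Z=0$, $\phi=f^*$ and $u=u^*$. Now (5) with $e=e^*$ gives $\bar\sigma\ge\sigma^*$, while $\int\bar\sigma\le b\le J^*$. So $\bar\sigma=\sigma^*$ and $b=J^*$.

Applied to a single profile, this proves (i), because $\sigma_\Gamma$ determines $\Gamma$. The extremal is max-min-max, so it is feasible for Problem 2 with $b=J^*$. This proves (ii), and (17) is (iii). ∎

The extremal appears only in the hypothesis, and Problem 2 can be set up without knowing it. Part (iii) gives the accuracy reached when the bisection is stopped.

For constant mass, which is the case solved by mixed integer programming in [6], neither $P$ nor the bisection is needed. Take $\beta=0$ and $m_0=m_d=1$.

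*Problem 3 (With constant mass):* With $d_1=\sigma-\rho_1$ and $d_2=\rho_2-\sigma$, minimize $\int_0^T\bar\sigma\,dt$ subject to (2)–(5) and
$$\mathsf E[d_i(t)d_j(t')]\ge0,\qquad i,j\in\{1,2\},\quad t,t'\in[0,T].\tag{18}$$

This is a single convex program, and its value is always a lower bound for Problem 1.

*Corollary 1:* For constant mass, under the hypotheses of Theorem 1, Problem 3 has optimal value $J^*$, and each of its optimal solutions has $x=x^*$ and $u=u^*$.

*Proof:* The extremal is feasible, so consider any feasible point with $\int\bar\sigma\le J^*$. Here $S=q-c_0$ for a constant $c_0\ge q(t_0)\ge0$. Let $d=d_1$ on $[t_-,t_+]$ and $d=d_2$ elsewhere. Then $\sigma-\sigma^*=\pm d$, and
$$B=\int|S|\bar d\,dt+c_0\Big(J^*-\int\bar\sigma\,dt\Big)\ge\int|S|\bar d\,dt .$$
Since $d_1+d_2=D$, (18) gives $0\le\mathsf E[d(t)d(t')]\le D\bar d(t)$. So (10) and Lemma 1(c) give (16) with $\varepsilon=0$. The rest of the proof of Theorem 1 is unchanged. ∎

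## III. Practical Examples

We now derive the hypotheses of Theorem 1 from the problem data. In this section $n=3$, $\mathcal V=\mathbb R^3$, and there is no drag. Mass depletion is allowed.

Let $f=g(t,r)$ be the Newtonian field of a mass distribution, possibly irregular and rotating. Suppose it has total gravitational parameter $\mu$ and stays at distance at least $R$ from $\mathcal R$. Put $\omega^2=\mu/R^3$ and $G=g_r$. Then, on $\mathcal R$,
$$|g|\le\omega^2R,\qquad -\omega^2I\preceq G\preceq2\omega^2I,\qquad |g_{rr}|\le6\omega^2/R .$$
These follow by superposition from the point-mass case. For the last one, the third derivative of $1/|r|$ along a unit vector is $-6P_3/|r|^4$, where the Legendre polynomial satisfies $|P_3|\le1$, and a symmetric trilinear form attains its norm on the diagonal.

With $W=\pi^2|r|^2/T^2$ we may therefore take
$$F=\omega^2R,\qquad L=\frac{2\omega^2T}{\pi},\qquad \Lambda=\frac{3\omega^2T^2}{\pi^2R}.$$
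Then $\eta\le\omega^2T^2$, and (13) holds if
$$\omega T<1,\qquad \frac{CT^2}{R}\le\frac{3\kappa}{\omega^2}(1-\omega^2T^2)^2.\tag{19}$$

Call an extremal *free* if $\nu=0$. If Problem 1′ is feasible, it has an optimal solution by Filippov's theorem. Suppose that this solution stays in the interior of $\mathcal X$ and has $\Gamma\not\equiv\rho_1$. Then it is a free extremal, by the maximum principle [5]. Indeed, $p\equiv0$ would make $\lambda$ and $\lambda_m$ vanish, so that $\lambda_0>0$ and $\Gamma\equiv\rho_1$. In this situation, each corollary below shows that the convexification is lossless.

For a free extremal, $\ddot p=Gp$. Condition 1 holds, with $t_0$ a minimizer of $q$, whenever
$$\frac{d}{dt}(p\cdot\dot p)=|\dot p|^2+p^{\top}Gp\ge\kappa\quad\text{on }[0,T].\tag{20}$$

*Lemma 3:* Let $0<\alpha\le\pi/2$. Every free extremal satisfies at least one of the following:

(a) $|\dot p|\ge(\sin\alpha-\omega^2T^2)/T$ throughout;

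(b) $q>1-\sin\alpha$ throughout, and any two nonzero vectors in the closed convex cone generated by the values of $p$ make an angle less than $\alpha$.

*Proof:* Suppose (a) fails. Since $|\ddot p|\le2\omega^2$, the curve $p$ has length $\ell<\sin\alpha$. A point with $q=1$ splits it into arcs of lengths $\ell_1$ and $\ell_2$, so $q\ge1-\ell$.

The plane curve with polar coordinates $(q,\int|\dot e^*|dt)$ has the same speed as $p$. Hence $e^*$ travels an angular distance of at most $\arcsin\ell_i$ on arc $i$, and at most $\arcsin\ell<\alpha$ in total. So $p(t)\cdot p(t')\ge\sqrt{1-\ell^2}\,q(t)q(t')$. This inequality passes to nonnegative combinations. ∎

### A. Descent to a Small Body

*Corollary 2:* Suppose that
$$\omega T\le\frac15,\qquad C\omega^2T^4\le2.4R,\qquad T\max(|v_0|,|v_f|)+\frac{R}{50}\le\frac{|r_f-r_0|}{\sqrt2}.$$
Then every free extremal satisfies the hypotheses of Theorem 1.

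*Proof:* The vectors
$$\int(T-t)u^*dt=(r_f-r_0)-Tv_0-\int(T-t)g\,dt,$$
$$\int tu^*dt=-(r_f-r_0)+Tv_f-\int tg\,dt$$
lie in the cone of Lemma 3. Each gravity integral has norm at most $\omega^2RT^2/2\le R/50$. So the two vectors lie within $45^\circ$ of opposite directions. This excludes (b) with $\alpha=\pi/2$. By (a), (20) holds with $\kappa T^2=0.96^2-0.04>0.88$, and (19) follows. ∎

For example, take constant mass, $\rho_1=\rho_2/4$, $\omega T=1/5$ and $aT^2=8.5R$. Then $C=7a$ and $C\omega^2T^4=2.38R$. This thrust suffices for a rest-to-rest descent from distance $3R$ from a point mass to just above distance $R$. Gravity changes almost ninefold along such a descent.

### B. Landing on a Spherical Planet

Let $g$ be the inverse-square field of a planet with radius $R_p$ and surface gravity $g_0$. Take $r_f=R_pe_3$ and $v_f=0$, and impose no state constraint. Assume the vehicle is not initially climbing, so $v_0\cdot e_3\le0$. Let $\chi$ be the angle between the vertical $e_3$ and the velocity to be gained,
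$$v_g=g_0Te_3-v_0 .$$

*Corollary 3:* For each $\chi_0<\arctan\sqrt2\approx54.7^\circ$ there is $\epsilon>0$, depending only on $\chi_0$, with the following property. If $\chi\le\chi_0$ and $(C+g_0)T^2\le\epsilon R_p$, then every extremal satisfies the hypotheses of Theorem 1, with $\mathcal R$ a ball containing all feasible trajectories in its interior. In particular, every extremal is globally optimal. For $\chi_0=30^\circ$ it suffices that
$$g_0T^2\le R_p/100,\qquad CT^2\le R_p/4 .$$

*Proof:* Let $\mathcal R$ be the ball of radius $\delta R_p$ about $r_f$, so that $R=(1-\delta)R_p$. Suppose $(a+F)T^2/2<\delta R_p$. Integrating backward from the target shows that every feasible trajectory stays in the interior of $\mathcal R$.

On this ball, $|g+g_0e_3|\le\delta'g_0$ with $\delta'=(1-\delta)^{-2}-1$. Since $|v_g|\ge g_0T$, the vector $\int u^*dt$ is within the angle $\arcsin\delta'$ of $v_g$.

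Apply Lemma 3 with $\sin\alpha=\sqrt2\,\omega T+\omega^2T^2$. In case (a), (20) holds with $\kappa=\omega^2$. In case (b), the angle between $p(t)$ and $r^*(t)$ is at most
$$\chi'=\chi_0+\alpha+\arcsin\delta+\arcsin\delta' .$$
We have $G=\mu|r|^{-3}(3rr^{\top}/|r|^2-I)$. So, if $\chi'<\arctan\sqrt2$, (20) holds with
$$\frac{\kappa}{\omega^2}=\Big(\frac{1-\delta}{1+\delta}\Big)^3(1-\sin\alpha)^2(3\cos^2\chi'-1)>0 .$$
Recall that $a\le C/3$. Choosing first $\delta$ and then $\epsilon$ small meets all these requirements, and gives (19).

For $\chi_0=30^\circ$, take $\delta=1/20$. Then
$$(a+F)T^2/2<0.048R_p,\qquad \omega^2T^2<0.0117,\qquad \sin\alpha<0.165,\qquad \chi'<48.6^\circ .$$
Hence $\kappa/\omega^2>0.16$. The right side of the second inequality in (19) exceeds $0.46$, and its left side is below $0.27$. ∎

Consider a Mars lander like that of [2], with $m_0=1905$ kg, $m_d=1505$ kg, $\rho_1=4.97$ kN and $\rho_2=13.26$ kN. Then $C<102$ m/s². Take $g_0=3.71$ m/s² and $R_p=3390$ km, and let the initial velocity be 100 m/s horizontally and 75 m/s downward. The explicit bounds hold for every initial position and every $T$ between 27 s and 90 s.

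## IV. Sharpness of the Angle

One might expect every extremal to be optimal once the planet is large enough. The next theorem shows otherwise. The angle $\arctan\sqrt2$ and the fourth derivative used in the proof are familiar from the theory of intermediate-thrust arcs [13], [17].

***Theorem 2:*** In the setting of Section III-B, take constant mass $m=1$. Fix $T$, $g_0$, $\rho_2>\sqrt3\,g_0$, $0<\rho_1\le2\rho_2/5$ and $\chi_0>\arctan\sqrt2$. For every sufficiently large $R_p$, there is an initial state with $v_0\cdot e_3<0$ and $\chi<\chi_0$ that has a max-min-max extremal which is not optimal for Problem 1.

*Proof:* Rescale so that $R_p=g_0=1$. A large planet then corresponds to a small $T$. Let $G'$ be the third derivative of $1/|r|$. For $c$ slightly below $1/\sqrt3$, put
$$\gamma=3c(3-5c^2),\qquad M(\sigma)=33c^2-3+\gamma\sigma .$$
At $c=1/\sqrt3$ these equal $4/\sqrt3$ and $8+\gamma\sigma$. Since $4\rho_2-5\rho_1>2\sqrt3$, we can fix $c<1/\sqrt3$ with
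$$\arccos c<\chi_0,\qquad c\rho_2>1,\qquad 0<M(\rho_1)<4\gamma D.\tag{21}$$

*Construction of the extremal.* For small $\ell>0$, put $\tau_j=T-(4-j)\ell$ for $j=1,2,3$. Let $\sigma^*=\rho_1$ on $[\tau_1,\tau_3]$ and $\sigma^*=\rho_2$ elsewhere. Integrate $\ddot r=g+\sigma^*p/|p|$ and $\ddot p=Gp$ backward from $r=e_3$, $v=0$ and $(p,\dot p)=z$, where $z$ is near
$$z_0=\big((\sqrt{1-c^2},0,c),\ (0,\sqrt{1-3c^2},0)\big).$$
The function $\Sigma=(|p|^2-1)/2$ satisfies
$$\dot\Sigma=p\cdot\dot p,\qquad \ddot\Sigma=|\dot p|^2+p^{\top}Gp,\qquad \Sigma^{(3)}=4p^{\top}G\dot p+G'[v,p,p],$$
$$\Sigma^{(4)}=4\dot p^{\top}G\dot p+4|Gp|^2+G'[\dot v,p,p]+O(|v|).$$
At the terminal state with $z=z_0$, we have $G=\operatorname{diag}(-1,-1,2)$, $G'[e_3,p,p]=3-9c^2$ and $G'[p,p,p]=\gamma$. The last expression then equals $M(\sigma^*)>0$.

Fix any sufficiently small $T$. For $z$ near $z_0$, the derivative $\Sigma^{(4)}$ is positive and bounded on $[0,T]$, and $p,\dot p$ are linearly independent. For small $\ell$, the vector $v_g/T$ is close to $\rho_2(\sqrt{1-c^2},0,c)$. So $\chi<\chi_0$ and $v_0\cdot e_3<0$, by (21).

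The map $z\mapsto(\Sigma,\dot\Sigma,\ddot\Sigma/2,\Sigma^{(3)}/6)(T)$ vanishes at $z_0$. Its derivative there is onto, because $p$, $\dot p$ and $Gp$ are linearly independent. The four successive divided differences of $\Sigma$ at the nodes $\tau_1,\tau_2,\tau_2,\tau_3$ are continuous in $z$, and converge uniformly to this map as $\ell\to0$. By Brouwer degree on a transversal four-dimensional slice, they all vanish at some $z_\ell\to z_0$. For this choice,
$$\Sigma(t)=(t-\tau_1)(t-\tau_2)^2(t-\tau_3)\,\Sigma[\tau_1,\tau_2,\tau_2,\tau_3,t].$$
The last factor is an average of $\Sigma^{(4)}/24$, so it is positive. We have thus obtained an extremal with $S=q-1$, where $p$ is left unnormalized, and
$$|\dot S(\tau_1)|,\ |\dot S(\tau_3)|=\big(M(\rho_1)/12+o(1)\big)\ell^3\quad\text{as }\ell\to0 .$$

*Construction of a cheaper trajectory.* For small $\epsilon>0$, extend the minimum arc by $\epsilon/D$ at each end, and insert a maximum arc of length $2\epsilon/D$ centered at $\tau_2$. Replace the direction $e^*$ by the unit vector along $e^*+\epsilon h$, where $h\perp e^*$.

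Let $\mathcal A$ be the six-dimensional solution space of $\ddot y=Gy$, and let $(c_1,c_2,c_3)=(-1,2,-1)$. The terminal state is unchanged to first order exactly when
$$\sum_jc_j\,(e^*\cdot y)(\tau_j)+\int\sigma^*h\cdot y\,dt=0\quad\text{for all }y\in\mathcal A.\tag{22}$$
The sum is a second difference, so it is $O(\ell^2)$ for bounded $y$. It vanishes for $y=p$.

Write $y^\perp$ for the part of $y$ orthogonal to $e^*$. The form $\int\sigma^*|y^\perp|^2dt$ on $\mathcal A$ has kernel $\mathbb Rp$, since $y=\zeta p$ implies $\ddot\zeta p+2\dot\zeta\dot p=0$. This is also true in the limit $\ell=0$. So (22) has a solution $h=y_0^\perp$, with $y_0\in\mathcal A$ and $\sup|h|=O(\ell^2)$. The first-order change in position is then, uniformly in $t$,
$$\xi(t)=-(\ell-|t-\tau_2|)_+\,e^*(\tau_2)+O(\ell^2).$$

Five direction changes of the form $y^\perp$, together with a shift of the first switching time, have independent first-order effects on the terminal state. This is because the former span the annihilator of $p$ and the shift does not lie in it. The terminal state is a composition of flows, so it is $C^2$ in all these parameters. By the implicit function theorem, corrections of size $O(\epsilon^2)$ restore it exactly.

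Let $\sigma e$ be the resulting control, with $|e|=1$, and let $r$ be its trajectory. Integration by parts against $p$ gives
$$J-J^*=\int|S||\sigma-\sigma^*|+\int q\sigma(1-e^*\cdot e)-\int p\cdot\big[g(r)-g(r^*)-G(r-r^*)\big].$$
The inserted arc contributes $O(\epsilon^3)$ to the first integral, since $\tau_2$ is a double zero of $S$. Therefore
$$\begin{aligned}\lim_{\epsilon\to0}\frac{J-J^*}{\epsilon^2}&=\frac{|\dot S(\tau_1)|+|\dot S(\tau_3)|}{2D}+\frac12\int q\sigma^*|h|^2-\frac12\int G'[p,\xi,\xi]\\&=\Big(\frac{M(\rho_1)}{12D}-\frac\gamma3+o(1)\Big)\ell^3 .\end{aligned}$$
By (21), this is negative for small $\ell$. ∎

Theorem 2 concerns the optimality of extremals. It does not decide whether Problem 2 is exact for these data.

## V. Discussion

We compare the relaxation with three other approaches. The first is the mixed integer formulation of [6]. It places no limit on the strength of the nonlinearity, but it approximates the field, and its worst-case cost is exponential in the number of time steps. Problem 3 uses the field itself and has $O(N^2)$ continuous variables on $N$ steps.

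The second is the occupation measure formulation [12], which is also convex. Its unknown is a measure on the whole state and control space, approximated by moments of increasing order. Here second moments suffice, together with a measure on two switching times when the mass varies.

The third is successive linearization, whose subproblems are much smaller than ours. Theorem 1(i) adds a global guarantee to it: an extremal found by any method is the global optimum if it satisfies Condition 1 and (13).

The results have several limits. They do not treat pointing constraints or the search over flight time. With drag or active state constraints, Condition 1 must be checked on an extremal. The constant $C$ is conservative for large mass ratios, and we do not claim that (13) holds for a full descent from lunar orbit or in a dense atmosphere. The numbers in Section III are evaluations of the bounds, and no simulations are reported.

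## VI. Conclusion

Under a growth condition on the primer vector and an explicit bound on the nonlinearity, fixed-time soft landing with nonlinear dynamics has an exact second-moment relaxation. For two classes of short drag-free landings with inactive state constraints, both conditions follow from the problem data. On a large spherical planet, $\arctan\sqrt2$ is the exact limit on the direction of the velocity to be gained below which every extremal is guaranteed to be globally optimal.

## Appendix

We give a finite-dimensional version of Problem 3. Take $u,\phi,\sigma$ constant on each of $N$ steps of length $\Delta t=T/N$. The Gram kernel becomes a positive semidefinite matrix of order $1+(2n+1)N$. Constraints (5) and (18) become $N$ cone constraints and $4N^2$ linear inequalities.

Impose (3) and (4) only at the start of each step, with a tolerance $K\Delta t$ added to their right sides. On each step $\bar x$ is a quadratic arc, and we keep it in $\mathcal X$ by requiring its three Bézier control points to lie in $\mathcal X$. The result is a convex program with $O(N^2)$ variables and constraints.

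*Corollary 4:* Assume the hypotheses of Corollary 1, and let $x^*$ lie in the interior of $\mathcal X$. Fix a sufficiently large $K$. For all large $N$ the program has optimal solutions. They satisfy $\|v-v^*\|^2=O(1/N)$, and $(\bar u,\bar\sigma)\to(u^*,\sigma^*)$ in $L^1$.

*Proof:* Average $u^*$, $f^*$ and $\sigma^*$ over each step. This preserves the cost, the terminal velocity, the throttle bounds and $|u|\le\sigma$. It moves the state by $O(\Delta t)$. Adding to $\phi$ a step function of mean zero and size $O(\Delta t)$ restores the terminal position. Since $f^*$ is Lipschitz, this gives a feasible point of cost $J^*$ when $K$ and $N$ are large.

At any feasible point, (18) and (5) bound $\sigma$ and $u$. Then (4) and the discrete Gronwall inequality bound $\phi$ and $x$, uniformly in $N$. So the feasible set is compact, and (3) and (4) hold at all times up to an error $O(\Delta t)$.

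Now repeat the proof of Corollary 1 for an optimal solution. Inequality (14) gains a term $O(\sqrt{\Delta t})$, inequality (15) gains a term $O(\Delta t)$, and (16) is unchanged. Since (13) is strict, both $X^2$ and $A+\int|S|\bar d\,dt$ are $O(\Delta t)$. The weights $q$ and $|S|$ are positive almost everywhere. With (5), this gives $(\bar u,\bar\sigma)\to(u^*,\sigma^*)$ in measure, and hence in $L^1$. ∎
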